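\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}

\title{A Trilemma for Robust Extensions of\\ Apportionment Methods to Approval Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a divisor method such as D'Hondt's, a party is never harmed by an additional seat in the house or by an additional vote of its own, and the withdrawal of a party without seats changes nothing. We ask whether these three properties survive when voters may approve individual candidates. We study anonymous single-valued rules that are neutral up to ties. Such a rule \emph{robustly extends} an apportionment method if it agrees with the method on closed-list elections and on all elections sufficiently close to them. We prove that every robust extension of a balanced and concordant method suffers from the Alabama paradox, the no-show paradox, or spoilers. For divisor methods with positive divisors this is tight: any two of the paradoxes can be avoided, and all three can be avoided if robustness is given up. We also show that justified representation, house monotonicity, and participation are incompatible for rules that fill a two-seat house with the two approval leaders whenever these have no common supporter.
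\end{abstract}

\section{Introduction}

A parliament elected from closed party lists needs a method for turning votes into seats. The case for choosing a \emph{divisor method}, such as that of D'Hondt or Sainte-Lagu\"e, rests largely on the paradoxes that these methods avoid \citep{BY82,Puk14}. Enlarging the house never costs a party a seat, so there is no \emph{Alabama paradox}. Voting for a party never costs it a seat, so there is no \emph{no-show paradox}. And a party that wins nothing has no influence on the others, so there are no \emph{spoilers}.

In a fully open system, voters approve individual candidates regardless of party. \citet{BLS18} observed that every approval-based multiwinner rule induces an apportionment method, and can therefore be regarded as an extension of that method. They showed that each divisor method with positive divisors is extended both by a Thiele rule and by its sequential variant. In particular, Proportional Approval Voting (PAV) and Sequential PAV extend the D'Hondt method, as do two rules of Phragm\'en.

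These extensions reproduce the seat numbers of the D'Hondt method, but they lose the properties that recommend it. PAV and max-Phragm\'en exhibit the Alabama paradox, while Sequential PAV and Phragm\'en's sequential rule exhibit the no-show paradox \citep[see][]{SF19,LS23}. It is natural to hope that a better extension is waiting to be found.

The present paper shows that, under mild assumptions, there is none. Of the apportionment method we assume only that it is \emph{balanced} and \emph{concordant}: equal parties differ by at most one seat, and a larger party never gets fewer seats than a smaller one. Of the rule we assume that it is anonymous, that it uses the names of candidates only to break ties, and that it is \emph{robust}, meaning that a sufficiently small share of voters who deviate from the party lists cannot overturn the apportionment. We prove that every such rule suffers from one of the three paradoxes (Theorem~\ref{thm:main}). If it avoids the Alabama paradox and spoilers, then for every $k\ge 2$ there is an election with $k$ or $k+1$ seats in which some voter sees all of her candidates elected if she stays at home, but not if she votes.

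We then show that this is the only obstruction (Theorem~\ref{thm:possible}). For every divisor method with positive divisors, any three of the four requirements (robustness and the absence of each paradox) can be met together. Thiele's rules settle two of the four cases. For the other two we give simple rules that appear to be new. One of them is a robust, polynomial-time extension of the D'Hondt method with neither the Alabama paradox nor the no-show paradox. Finally, we show that accepting spoilers does not make these two properties compatible with \emph{justified representation}, provided that the rule decides clear-cut two-seat elections in the obvious way (Theorem~\ref{thm:jr}).

The closest earlier result is due to \citet{BDLM24}. They prove that the no-show paradox affects every sequential rule that starts with an approval winner, is continuous, and is ``concurring'', which means that on a certain class of profiles it prefers candidates who overlap less with those already elected. These hypotheses prescribe how the rule chooses among overlapping candidates. Theorem~\ref{thm:main} prescribes outcomes only on and near closed lists, and the main work in its proof is to locate an overlap at which the unknown rule must fail. The two theorems are not nested, since theirs also covers rules that are not house monotone, such as the method of equal shares. The two pairs of candidates in our Lemma~\ref{lem:square} are modeled on their construction, and the technique of reaching one election along two paths is familiar from work on the no-show paradox since \citet{Mou88}. Other related results characterize Thiele rules \citep{LS21} and sequential Thiele rules \citep{DL23} by consistency axioms, which we do not assume. Recently, \citet{BF26} showed that justified representation and house monotonicity are incompatible with Pareto optimality.

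Section~\ref{sec:model} introduces the model and the axioms. Section~\ref{sec:impossible} proves the trilemma, and Section~\ref{sec:possible} constructs the extensions showing that it is tight. Section~\ref{sec:jr} treats justified representation, and Section~\ref{sec:conclusion} closes with open questions.

\section{Apportionment Methods and Their Extensions}
\label{sec:model}

\subsection{Apportionment Methods}

An \emph{apportionment method} $M$ assigns to every vector $v=(v_1,\dots,v_p)$ of positive vote counts and every house size $h\ge1$ a nonempty set $M(v,h)$ of \emph{seat distributions}, that is, vectors of $p$ nonnegative integers with sum $h$. The following two conditions are among the basic principles listed by \citet{Puk14}.

\begin{definition}
A method $M$ is \emph{balanced} if $v_i=v_j$ implies $|x_i-x_j|\le1$ for all $x\in M(v,h)$. It is \emph{concordant} if $v_i>v_j$ implies $x_i\ge x_j$ for all $x\in M(v,h)$.
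\end{definition}

We describe divisor methods by the reciprocals of their divisors. Given \emph{weights} $w_1\ge w_2\ge\dots>0$, the \emph{divisor method} $M_w$ hands out seats one at a time. Each seat goes to a party maximizing $v_iw_{x_i+1}$, where $x_i$ is its current number of seats, and all ways of breaking ties are allowed. The weights $1/j$ give the D'Hondt method and the weights $1/(2j-1)$ give the Sainte-Lagu\"e method. Every $M_w$ is concordant, and it is balanced if the weights are strictly decreasing. By Theorem~1 of \citet{BLS18}, $M_w(v,h)$ is the set of seat distributions that maximize
\begin{equation}\label{eq:phi}
\varphi(x)=\sum_{i=1}^p v_i\,(w_1+\dots+w_{x_i}).
\end{equation}

\subsection{Multiwinner Rules}

Candidates are named by natural numbers. An \emph{election} $E$ consists of a finite set $C$ of candidates and a finite multiset of \emph{ballots}, which are nonempty subsets of $C$. A \emph{bullet vote} is a ballot with one element. The \emph{approval score} $s(c)$ is the number of ballots containing $c$. We write $E+B$ for $E$ with one more ballot $B$, and $E+Q$ for $E$ with a multiset $Q$ of further ballots. The \emph{restriction} of $E$ to $D\subseteq C$ deletes all other candidates and discards the ballots that become empty.

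A \emph{rule} $\R$ assigns to every election $E$ and every $k\in\{1,\dots,|C|\}$ one committee $\R(E,k)\subseteq C$ of size $k$. Since ballots form a multiset, rules are anonymous by definition. A single-valued rule cannot be exactly neutral. We require instead that the effect of names can be undone by a bounded number of votes.

\begin{definition}
A rule $\R$ is \emph{neutral up to ties} if for every $m$ there is an integer $t(m)$ with the following property. For every election $E$ with $m$ candidates, every $k$, and every renaming $\pi$ of the candidates, one can add at most $t(m)$ bullet votes to $\pi(E)$ so that the winning committee of size $k$ is $\pi(\R(E,k))$.
\end{definition}

For instance, take a neutral set-valued rule under which boundedly many bullet votes suffice to make any tied committee the only winner. Then every way of breaking its ties gives a rule that is neutral up to ties.

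\subsection{Three Paradoxes}

\begin{definition}
A rule $\R$
\begin{itemize}
\item is \emph{house monotone} if $\R(E,k)\subseteq\R(E,k+1)$ for all $E$ and $k<|C|$;
\item satisfies \emph{participation} if $|B\cap\R(E+B,k)|\ge|B\cap\R(E,k)|$ for all $E$, $k$, and $B$, and \emph{weak participation} if this holds whenever $B\subseteq\R(E,k)$;
\item is \emph{spoiler-free} if, for all $E$ and $k$, the committee $\R(E,k)$ also wins in the restriction of $E$ to any set that contains $\R(E,k)$.
\end{itemize}
\end{definition}

House monotonicity, also called committee monotonicity, excludes the Alabama paradox. A house monotone rule fills the seats one after another, so we may speak of the candidate who \emph{takes seat $j$}. Participation \citep{BDLM24} excludes the no-show paradox. Weak participation is the ``strong support monotonicity with population increase'' of \citet{SF19}. Spoiler-freeness is a variant of the ``independence of losers'' of \citet{DL23}, in which losing candidates are deleted altogether.

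\subsection{Robust Extensions}

In a \emph{closed-list election}, the candidates are partitioned into nonempty lists $C_1,\dots,C_p$, and the ballots are $v_i>0$ copies of $C_i$ for each $i$. The seat distribution of a committee $W$ is $(|W\cap C_1|,\dots,|W\cap C_p|)$. The lists are \emph{long enough} for $M$ and $h$ if some $x\in M(v,h)$ satisfies $x_i\le|C_i|$ for all $i$.\footnote{\citet{BLS18} give every party exactly $h$ candidates. We admit shorter lists because they arise when losing candidates withdraw.} The \emph{distance} between two elections with the same candidates is the $\ell_1$-distance between their vectors of relative ballot frequencies.

\begin{definition}
A rule $\R$ \emph{extends} $M$ if, for every $h$ and every closed-list election $E$ whose lists are long enough, the seat distribution of $\R(E,h)$ belongs to $M(v,h)$. It \emph{robustly extends} $M$ if for all such $E$ and $h$ there is an $\varepsilon>0$ such that the seat distribution of $\R(E',h)$ belongs to $M(v,h)$ for every election $E'$ at distance less than $\varepsilon$ from $E$.
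\end{definition}

Robustness is a continuity requirement in the spirit of \citet{You75}, imposed only at closed-list elections. The number $\varepsilon$ may depend on the election and may be arbitrarily small.

\section{Robust Extensions Cannot Avoid All Three Paradoxes}
\label{sec:impossible}

\begin{theorem}\label{thm:main}
Let $M$ be a balanced and concordant apportionment method, and let $\R$ be a rule that is neutral up to ties and robustly extends $M$. If $\R$ is house monotone and spoiler-free, then it violates weak participation. More precisely, for every $k\ge2$ there is a violation with $k$ or $k+1$ seats in which the additional voter approves at most two candidates.
\end{theorem}

The idea is as follows. Two candidates with almost the same supporters do not both get seats ahead of a slightly smaller separate party, whereas two candidates with disjoint supporters do. Somewhere in between there is a critical overlap. We use it to build an election with two pairs of candidates in which the leading candidate always brings her partner into the house. No house monotone rule can then fill the next seat without a no-show paradox.

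\subsection{Parties of Almost Equal Size}

The first lemma contains everything that we need to know about $M$.

\begin{lemma}\label{lem:lists}
Let $\R$ robustly extend a balanced and concordant method $M$, and let $\Gamma\subset\N$ be finite. There is a $\gamma>0$ such that the following holds for elections with candidates from $\Gamma$.
\begin{enumerate}
\item[(a)] Let $E$ be a closed-list election with $p\ge2$ lists of one candidate each and with $\max_iv_i<(1+\gamma)\min_iv_i$. If $p-1$ seats are filled in $E$, or in any election sufficiently close to $E$, then the candidate left out is one with the fewest votes in $E$.
\item[(b)] If $p$ seats are filled in an election at distance less than $\gamma$ from a closed-list election with $p$ parties of equal size, then every list gets one seat.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $p\le|\Gamma|$, and fix $p$ auxiliary lists with $p-1$ candidates each. They are long enough for $p-1$ seats, whatever the votes are. By balancedness, $M((1,\dots,1),p-1)$ contains only $0$--$1$ vectors. By robustness, if $\gamma$ is small and $v$ is as in the statement, then $\R$ produces a $0$--$1$ vector when the auxiliary lists receive the votes $v$. This vector lies in $M(v,p-1)$, because $\R$ extends $M$.

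Hence the lists of $E$ are long enough. In $E$ and in all sufficiently close elections, $\R$ therefore produces a member of $M(v,p-1)$. It has one entry equal to $0$ and all others equal to $1$. By concordance, the $0$ belongs to a smallest party.

(b) By balancedness, $M((1,\dots,1),p)=\{(1,\dots,1)\}$. Apply robustness to each of the finitely many closed-list elections with candidates from $\Gamma$ and one vote per party, and take $\gamma$ smaller than all the resulting values of $\varepsilon$.
\end{proof}

\subsection{Two Pairs of Partners}

Consider four candidates $a,b,c,d$. We call $a$ and $b$ \emph{partners}, and likewise $c$ and $d$. In a multiset $Q$ of ballots over these candidates, one of them \emph{leads by $g$} if she has at least $g$ more approvals in $Q$ than each of the other three.

\begin{lemma}\label{lem:square}
Let $\R$ be house monotone, let $g\ge1$ be an integer, and let $E_0$ be an election whose candidates are $a,b,c,d$ and a set $F$ of $k-2$ others. Suppose that whenever $Q$ consists of at most $15g$ ballots over $\{a,b,c,d\}$ and some candidate leads by $g$ in $Q$, the committee $\R(E_0+Q,k)$ consists of $F$, that candidate, and her partner. Then $\R$ violates weak participation with $k+1$ seats and a ballot of size two.
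\end{lemma}

\begin{proof}
With $k+1$ seats, exactly one candidate is left out. If there is no violation, then the following holds for every ballot $B$ of size two:
\begin{equation}\label{eq:keep}
\text{if the candidate left out is not in $B$, this remains so when copies of $B$ are added.}
\end{equation}
Consider the multisets $Q_0,\dots,Q_3$ in Table~\ref{tab:square}, and let $\ell_j$ be the candidate left out in $E_0+Q_j$. By house monotonicity, $\ell_j$ is not in $F$ and is neither the leader nor her partner. Thus $\ell_0,\ell_1,\ell_2\in\{c,d\}$ and $\ell_3\in\{a,b\}$. Both $Q_0$ and the hypothesis of the lemma are symmetric in $c$ and $d$, so we may assume that $\ell_0=d$.

\begin{table}[ht]
\centering
\begin{tabular}{lccccccccc}
\toprule
&\multicolumn{4}{c}{ballots}&\multicolumn{4}{c}{approvals}&\\
\cmidrule(lr){2-5}\cmidrule(lr){6-9}
&$\{a,c\}$&$\{a,d\}$&$\{b\}$&$\{c,d\}$&$a$&$b$&$c$&$d$&leader\\
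\midrule
$Q_0$&3&3&5&1&6&5&4&4&$a$\\
$Q_1$&6&3&5&1&9&5&7&4&$a$\\
$Q_2$&3&0&5&1&3&5&4&1&$b$\\
$Q_3$&6&0&5&1&6&5&7&1&$c$\\
\bottomrule
\end{tabular}
\caption{The additional ballots in Lemma~\ref{lem:square}. All numbers are in units of $g$.}
\label{tab:square}
\end{table}

Adding ballots $\{a,c\}$ turns $Q_0$ into $Q_1$, so $\ell_1=d$ by \eqref{eq:keep}. Adding ballots $\{a,d\}$ turns $Q_2$ into $Q_0$. Hence $\ell_2=c$ would imply $\ell_0\ne d$, and so $\ell_2=d$.

Adding ballots $\{a,c\}$ turns $Q_2$ into $Q_3$, so $\ell_3\ne a$, which leaves $\ell_3=b$. Finally, adding ballots $\{a,d\}$ turns $Q_3$ into $Q_1$, so $\ell_1\ne d$. This is a contradiction.
\end{proof}

\subsection{Proof of the Trilemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k\ge2$, and assume for contradiction that weak participation holds with $k$ and with $k+1$ seats for all ballots of size at most two. We construct an election $E_0$ as in Lemma~\ref{lem:square}.

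\paragraph{Step 1: Parameters.}
Fix a set $F$ of $k-2$ names, called \emph{fillers}, and five further names. Every election in the proof, apart from restrictions, consists of $F$ and some of these five candidates. The fillers only occupy seats; for $k=2$ there are none. Let $\gamma$ be given by Lemma~\ref{lem:lists} for these $k+3$ names, and let $t=t(k+1)$. For integers $L\ge2$ and $u\ge1$, put
\[
\Delta=Lu,\qquad V=L\Delta,\qquad U=V+\Delta,\qquad Z_i=V-(L+1-i)u\quad(1\le i\le L).
\]
Then $V-\Delta=Z_1<\dots<Z_L<V<U$. For distinct non-fillers $x,y,z$ and $i,j\in\{1,\dots,L\}$, let $T_{i,j}(x,y,z)$ be the election on $F\cup\{x,y,z\}$ with $U$ bullet votes for each filler and with the ballots
\[
i\Delta\times\{x\},\qquad i\Delta\times\{y\},\qquad (V-i\Delta)\times\{x,y\},\qquad Z_j\times\{z\}.
\]
Its relative ballot frequencies do not depend on $u$. Since $\Delta/V=1/L$, we can fix $L$ so large that $U<(1+\gamma)Z_1$, and that every $T_{1,j}(x,y,z)$ is at distance less than $\gamma/2$ from the closed-list election in which the $k$ lists $\{x,y\}$, $\{z\}$, and $\{f\}$ for $f\in F$ have equal votes. Define
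\[
g_1=2,\qquad g_i=15g_{i-1}+t,\qquad \rho_L=g_L,\qquad \rho_{i-1}=\rho_i+g_i\qquad(2\le i\le L).
\]
From now on, $O(1)$ denotes a quantity bounded in terms of $k$, $L$, and $t$ only, and $u$ is taken sufficiently large in terms of these bounds.

In all our elections, each candidate has a \emph{nominal size}, from which her approval score differs by $O(1)$. It is $U$ for fillers and one of $Z_1,\dots,Z_L,V$ for the others. Two candidates are \emph{almost disjoint} if they have $O(1)$ common supporters. Each filler will always be almost disjoint from every other candidate.

\paragraph{Step 2: Three comparisons.}
We use the following facts repeatedly.
\begin{enumerate}
\item[(A)] \emph{Suppose that $x$ takes seat $j\le k$ and that $y$ takes none of the first $j$ seats. If $y$ and the holders of these seats are pairwise almost disjoint, then the nominal size of $y$ is at most that of $x$.}
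\end{enumerate}
Indeed, restrict the election to these $j+1$ candidates. By spoiler-freeness, $y$ is left out when $j$ seats are filled. The restriction is at distance $O(1/u)$ from the closed-list election with one-candidate lists whose vote counts are the nominal sizes divided by $u$. There are finitely many such elections and they do not depend on $u$, so Lemma~\ref{lem:lists}(a) applies.

It follows from (A) that the fillers always take the first $k-2$ seats. Otherwise, we could apply (A) to the first non-filler who is seated and a filler who is still waiting.
\begin{enumerate}
\item[(B)] \emph{Let $x$ and $y$ have nominal size $V$, with $s(x)\ge s(y)+2$. Suppose that no filler shares a supporter with $x$, with $y$, or with another filler. Then $y$ does not take seat $k-1$.}
\end{enumerate}
Suppose that she does. Then she also does so in the restriction to $F\cup\{x,y\}$. Add to this restriction a candidate $z$ with $s(y)+1$ bullet votes, and ask who takes seat $k-1$ now. It is not $x$, as we see by deleting $z$. It is not $y$, because deleting $x$ would give a closed-list election that contradicts Lemma~\ref{lem:lists}(a). It is not $z$, for the same reason after deleting $y$. This proves (B).
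\begin{enumerate}
\item[(C)] \emph{In an election that differs from some $T_{1,j}(x,y,z)$ by $O(1)$ ballots, $z$ takes one of the first $k$ seats.}
\end{enumerate}
This follows from Lemma~\ref{lem:lists}(b) and the choice of $L$.

\paragraph{Step 3: The critical overlap.}
An \emph{$i$-test} is an election obtained from $T_{i,i}(x,y,z)$, for some names $x,y,z$, by changing the multiplicity of each bullet vote and of the ballot $\{x,y\}$ by at most $\rho_i$, in such a way that $s(x)\ge s(y)+g_i$. By (A) and (B), the first $k-1$ seats in a test go to $F\cup\{x\}$. We say that the test is \emph{passed} if seat $k$ goes to $y$.

By (C), no $1$-test is passed. On the other hand, adding $g_L$ bullet votes for $x$ to $T_{L,L}(x,y,z)$ gives an $L$-test in which no two candidates share a supporter. By (A), this test is passed.

Let $i\ge2$ be the smallest index for which some $i$-test is passed, and fix such a test $T$. Let $\alpha$, $\beta$, $\omega$, and $\eta_f$ be the multiplicities in $T$ of the ballots $\{x\}$, $\{y\}$, $\{x,y\}$, and $\{f\}$ for $f\in F$. Note that $g_i\le\alpha-\beta=O(1)$.

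\paragraph{Step 4: From one passed test to many elections.}
We claim the following. Let $x,y,z$ be \emph{any} three distinct non-fillers. Consider an election on $F\cup\{x,y,z\}$ with $\eta_f$ bullet votes for each filler $f$ and with the ballots
\[
\alpha'\times\{x\},\qquad\beta'\times\{y\},\qquad\omega'\times\{x,y\},\qquad Z_{i-1}\times\{z\},
\]
where
\begin{equation}\label{eq:box}
\beta+t\le\beta'\le\alpha'-2,\qquad \alpha'\le\alpha,\qquad \omega\le\omega'\le\omega+g_i.
\end{equation}
Then the winning committee of size $k$ is $F\cup\{x,y\}$.

To see this, choose a fourth non-filler $z^*$, and rename the three non-fillers of $T$ as $x,y,z^*$, in this order. By neutrality up to ties, adding at most $t$ bullet votes gives an election $T^*$ in which $F\cup\{x,y\}$ wins. In $T^*$ there are at least $\alpha'$ ballots $\{x\}$, at most $\beta'$ ballots $\{y\}$, exactly $\omega$ ballots $\{x,y\}$, and at least $\eta_f$ ballots $\{f\}$ for each filler $f$.

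Call the ballots $\{x\}$ beyond the first $\alpha'$, and the ballots $\{f\}$ beyond the first $\eta_f$, the \emph{surplus ballots}. There are $O(1)$ of them. Now introduce the candidate $z$. Give her $Z_{i-1}$ bullet votes, and also add her to every surplus ballot. In the resulting election, $F\cup\{x\}$ takes the first $k-1$ seats by (A) and (B). Seat $k$ does not go to $z$, by (A) applied to $z$ and $z^*$. It does not go to $z^*$ either, since deleting $z$ gives back $T^*$. So it goes to $y$, and this remains true when we delete $z^*$.

Next we remove the surplus ballots one at a time. After that, we add ballots $\{y\}$ and $\{x,y\}$ one at a time until their multiplicities are $\beta'$ and $\omega'$. This ends with the election in the claim. Throughout, $s(x)-s(y)\ge\alpha'-\beta'\ge2$, so $F\cup\{x\}$ keeps the first $k-1$ seats by (A) and (B).

Candidate $y$ keeps seat $k$ as well. A removed ballot has the form $\{x,z\}$ or $\{f,z\}$. If $z$ gained seat $k$ through its removal, then this ballot would be fully elected in its absence but not in its presence, contrary to weak participation. An added ballot contains $y$ and is fully elected before it is added, so $y$ stays elected, again by weak participation. This proves the claim.

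\paragraph{Step 5: The election $E_0$.}
Let $a,b,c,d,z$ be the five non-fillers, and put $\beta_0=\beta+t$ and $g=g_{i-1}$. The election $E_0$ on $F\cup\{a,b,c,d\}$ has $\eta_f$ bullet votes for each filler $f$, it has $\omega$ ballots $\{a,b,c,d\}$, and it has the ballots
\[
\Delta\times\{a,c\},\qquad\Delta\times\{b,d\},\qquad(\beta_0-\Delta)\times\{a,d\},\qquad(\beta_0-\Delta)\times\{b,c\}.
\]
Here $\beta_0-\Delta=(i-1)\Delta+O(1)$ is positive. The four candidates have equal approval scores, and they overlap as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
pair $\{x,y\}$&approve $x$ but not $y$&approve both\\
\midrule
$\{a,b\}$, $\{c,d\}$&$\beta_0$&$\omega$\\
$\{a,c\}$, $\{b,d\}$&$\beta_0-\Delta$&$\omega+\Delta$\\
$\{a,d\}$, $\{b,c\}$&$\Delta$&$\omega+\beta_0-\Delta$\\
\bottomrule
\end{tabular}
\end{center}

Let $Q$ consist of at most $15g$ ballots over $\{a,b,c,d\}$, and let $x$ lead by $g$ in $Q$. Add the candidate $z$ with $Z_{i-1}$ bullet votes to $E_0+Q$. Since $g\ge2$, facts (A) and (B) show that $F\cup\{x\}$ takes the first $k-1$ seats. For each $y\in\{a,b,c,d\}\setminus\{x\}$, consider the restriction to $F\cup\{x,y,z\}$ with $k$ seats.
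\begin{itemize}
\item If $y$ is the partner of $x$, then the restriction satisfies \eqref{eq:box}, because $\beta_0+15g=\beta+g_i\le\alpha$. By Step~4, $z$ is left out.
\item If $\{x,y\}$ is in the second row, then all multiplicities are within $\rho_i+t+15g=\rho_{i-1}$ of those in $T_{i-1,i-1}(x,y,z)$, and $s(x)\ge s(y)+g_{i-1}$. The restriction is thus an $(i-1)$-test. By the minimality of $i$, candidate $y$ is left out.
\item If $\{x,y\}$ is in the third row, then the restriction differs from $T_{1,i-1}(x,y,z)$ by $O(1)$ ballots. By (C), candidate $y$ is left out.
\end{itemize}
By spoiler-freeness, the holder of seat $k$ is elected in each of these restrictions in which she appears. She must therefore be the partner of $x$. Deleting $z$, we find that $\R(E_0+Q,k)$ consists of $F$, $x$, and the partner of $x$. Lemma~\ref{lem:square} now gives the desired contradiction.
\end{proof}

\section{Extensions of Divisor Methods}
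\label{sec:possible}

Fix weights $w_1\ge w_2\ge\dots>0$. We describe four extensions of the divisor method $M_w$, each of which gives up one requirement.

\subsection{Four Rules}

The first two rules are due to \citet{Thi95}. The \emph{Thiele score} of a committee $W$ is the sum over all ballots $B$ of $w_1+\dots+w_{|B\cap W|}$. The rule \emph{$w$-Thiele} chooses a committee with the highest score, breaking ties by a fixed linear order on the finite subsets of $\N$. The rule \emph{sequential $w$-Thiele} repeatedly adds a candidate who increases the score the most, breaking ties in favor of the smallest name.

The other two rules use the \emph{popularity order}. We write $c\succ c'$ if $s(c)>s(c')$, or if the approval scores are equal and $c$ has the smaller name. Let $D(c)$ be the set of candidates $c'\succ c$ who appear on every ballot that contains $c$.

\begin{definition}
The \emph{rank-discount rule} and the \emph{dominance-discount rule} give each candidate $c$ the value
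\[
\sigma(c)=\sum_{B\ni c}w_{1+|\{c'\in B\,:\,c'\succ c\}|}
\qquad\text{and}\qquad
\sigma(c)=s(c)\,w_{1+|D(c)|},
\]
respectively, where the sum runs over all ballots containing $c$. Both rules elect the $k$ candidates with the highest values, breaking ties by $\succ$.
\end{definition}

Under the rank-discount rule, each ballot gives $w_1$ to its most popular candidate, $w_2$ to the next, and so on.\footnote{Directing a ballot to its most popular candidates is the idea behind the conditional utilitarian rule for dividing a budget \citep{Dud15,ABM20}.} In contrast to sequential $w$-Thiele, the discount does not depend on who has been elected. With the D'Hondt or Sainte-Lagu\"e weights, both discount rules are clearly computable in polynomial time.

\begin{example}\label{ex:discount}
Let $w_j=1/j$ and $k=3$. Suppose that $60$ voters approve $\{a_1,a_2,a_3\}$ and $35$ voters approve $\{b_1,b_2\}$. Both discount rules assign the values $60,30,20$ to the first list and $35,17.5$ to the second, which yields the D'Hondt distribution $(2,1)$. Now add one bullet vote for each of $a_1,a_2,a_3$. Under the rank-discount rule, the first list has values $61,31,21$, and the outcome is unchanged. Under the dominance-discount rule, it has values $61,61,61$ and takes all three seats.
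\end{example}

\subsection{Any Three Requirements Are Compatible}

\begin{theorem}\label{thm:possible}
For all weights $w_1\ge w_2\ge\dots>0$, the four rules above extend $M_w$, are neutral up to ties, and have the properties marked in Table~\ref{tab:rules}.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&house monotone&participation&spoiler-free&robust\\
\midrule
$w$-Thiele&&\checkmark&\checkmark&\checkmark\\
sequential $w$-Thiele&\checkmark&&\checkmark&\checkmark\\
rank-discount&\checkmark&\checkmark&&\checkmark\\
dominance-discount&\checkmark&\checkmark&\checkmark&\\
\bottomrule
\end{tabular}
\caption{Four extensions of the divisor method $M_w$.}
\label{tab:rules}
\end{table}

The statements about Thiele's two rules are essentially known \citep{BLS18,DL23,BDLM24}. We include the short arguments because our definitions differ slightly.

\begin{proof}
House monotonicity of the last three rules is immediate. We check the other properties in turn.

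\paragraph{Step 1: Extension and robustness.}
Consider a closed-list election with $n$ voters whose lists are long enough. Call the numbers $v_iw_j$ with $j\le|C_i|$ its \emph{quotients}. Among the seat distributions that fit the lists, the maximum of $\varphi$ in \eqref{eq:phi} is the sum of the $h$ largest quotients. Since the lists are long enough, this is also the unrestricted maximum. Every distribution attaining it thus lies in $M_w(v,h)$.

The Thiele score of a committee with distribution $x$ is $\varphi(x)$, so $w$-Thiele attains the maximum. Sequential $w$-Thiele collects a largest remaining quotient in each round. Both discount rules give the value $v_iw_j$ to the $j$-th most popular member of $C_i$, so they select $h$ largest quotients. Hence all four rules extend $M_w$.

Now take an election at distance less than $\varepsilon$, and divide all scores and values by its number of voters. Up to an error that tends to $0$ with $\varepsilon$, a committee with distribution $x$ has Thiele score $\varphi(x)/n$, adding a member of $C_i$ to it gains $v_iw_{x_i+1}/n$, and the $j$-th most popular member of $C_i$ has rank-discount value $v_iw_j/n$. For small $\varepsilon$, all strict inequalities among these finitely many numbers are preserved. The first three rules therefore still maximize $\varphi$.

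\paragraph{Step 2: Participation.}
Under $w$-Thiele, a committee with fewer members of $B$ than the old winner gains strictly less from the ballot $B$, so it cannot be the new winner.

For the discount rules, consider the effect of adding $B$ on the set of candidates who precede $c$ in the popularity order. If $c\in B$, this set can only shrink, and so can $D(c)$. If $c\notin B$, this set can only grow, and so can $D(c)$. Under both rules, $\sigma(c)$ therefore increases strictly for $c\in B$ and does not increase for $c\notin B$. No member of $B$ is overtaken by a non-member, so the number of members of $B$ among the first $k$ candidates does not decrease.

\paragraph{Step 3: Spoilers.}
Deleting losers does not change the Thiele score of any remaining committee. This settles both of Thiele's rules.

For the dominance-discount rule, it suffices to delete a single loser $e$. Only the values of candidates $c$ with $e\in D(c)$ can change. For such a candidate we have $e\succ c$ and $D(e)\cup\{e\}\subseteq D(c)$. Both her old and her new value are thus at most
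\[
s(c)\,w_{|D(c)|}\le s(e)\,w_{1+|D(e)|}=\sigma(e).
\]
Since ties are broken by $\succ$, she was ranked behind $e$, and she is still ranked behind all the old winners.

\paragraph{Step 4: Neutrality up to ties.}
Renaming only changes the tie-breaking. It therefore suffices to make the winning committee $W$ win under every tie-breaking, by adding a number of bullet votes that is bounded in terms of $m=|C|$.

For $w$-Thiele, add one bullet vote for each member of $W$. For sequential $w$-Thiele, add $k+1-j$ bullet votes for the candidate elected in round $j$. By induction, she is then the unique best choice in that round.

For the rank-discount rule, first add $m-j$ bullet votes for the $j$-th most popular candidate, for every $j$. This enforces the original popularity order and raises each value by less than $mw_1$. Then add $m$ bullet votes for each member of $W$. The popularity order changes only in that members of $W$ pass non-members. Each member of $W$ thus gains at least $mw_1$, and no other candidate gains.

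For the dominance-discount rule, add one bullet vote for each member of $W$. These candidates then have empty sets $D(\cdot)$, and their values increase strictly. Let $c\notin W$, and let $c_0$ be the first candidate outside $W$, in the original popularity order, with the same supporters as $c$. Each member of the original set $D(c_0)$ either has a strict superset of these supporters or belongs to $W$. In both cases she lies in the new set $D(c)$, however ties are broken. The new value of $c$ is therefore at most the old value of the loser $c_0$, and $W$ wins.
\end{proof}

Together, the two theorems determine which combinations of the four requirements are possible.

\begin{corollary}
Let $M_w$ be a divisor method with positive, strictly decreasing weights, such as the D'Hondt or the Sainte-Lagu\"e method. Among the extensions of $M_w$ that are neutral up to ties, any three of house monotonicity, participation, spoiler-freeness, and robustness can be satisfied together, but not all four.
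\end{corollary}

Balancedness cannot be dropped from Theorem~\ref{thm:main}. For $w=(1,1,\dots)$, the two discount rules coincide and simply elect the $k$ most approved candidates. This rule meets all four requirements, and the method that it extends gives every seat to the largest party.

\section{Justified Representation}
\label{sec:jr}

The rank-discount rule suggests that one might accept spoilers and look for a rule that is proportional on all elections. A basic condition of this kind is due to \citet{ABC17}. A rule satisfies \emph{justified representation} with $k$ seats if, in every election with $n\ge1$ voters, every group of at least $n/k$ voters with a commonly approved candidate contains a voter who is \emph{represented}, that is, who approves a member of the winning committee.

The next result needs neither spoiler-freeness nor any form of neutrality or robustness. It uses a condition on two-seat elections instead.

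\begin{definition}
A rule \emph{respects clear winners} if, whenever two candidates have no common supporter and each has a higher approval score than all remaining candidates, these two form the winning committee of size two.
\end{definition}

All four rules of Section~\ref{sec:possible} respect clear winners, and so does Phragm\'en's sequential rule.

\begin{theorem}\label{thm:jr}
Let $k\ge14$. No house monotone rule that respects clear winners satisfies both justified representation and participation with $k$ seats.
\end{theorem}

The proof provides a candidate for every group of quota size, which forces the winners to cover almost all voters with little overlap. A similar device is used by \citet{BF26}.

\begin{proof}
Assume for contradiction that $\R$ is such a rule. Take $48k-30$ \emph{ordinary} voters and two further groups $N_1$ and $N_2$ of $14$ voters each. For every set of $48$ ordinary voters, there is a \emph{light} candidate approved by exactly these voters. For every set $S$ of $36$ ordinary voters and each $j\in\{1,2\}$, there is a \emph{heavy} candidate approved by exactly the $50$ voters in $S\cup N_j$. Let $W$ be the winning committee of size $k$.

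\paragraph{Step 1.}
There are $48k-2$ voters. By justified representation, at most $47$ ordinary voters are unrepresented, so at least $48k-77$ are represented. Assign each of them to one member of $W$ whom she approves. No member receives more than $48$ voters. Since $7\cdot12>77$, at most six members receive $36$ or fewer. As $k\ge14$, there is a set $X\subseteq W$ of eight candidates who receive more than $36$ voters each. These candidates are light.

Choose nine assigned voters for each member of $X$, and split the resulting $72$ voters into two sets $S_1$ and $S_2$ of size $36$. Let $c_j$ be the heavy candidate approved by $S_j\cup N_j$.

\paragraph{Step 2.}
Add a voter with ballot $X\cup\{c_1\}$. By participation, she approves at least eight winners, so at least seven members of $X$ are elected. Then add a voter with ballot $X\cup\{c_2\}$. She approves at least seven winners, so the final committee $W'$ contains at least six members of $X$.

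In the final election, $c_1$ and $c_2$ have $51$ approvals each and no common supporter, while every other candidate has at most $50$ approvals. They therefore win when there are two seats, and $c_1,c_2\in W'$ by house monotonicity.

\paragraph{Step 3.}
The other $k-2$ members of $W'$ represent at most $48(k-2)$ ordinary voters. These include all but at most $18$ voters of $S_1\cup S_2$, because at most two members of $X$ are missing from $W'$. Hence $W'$ represents at most $48k-78$ ordinary voters, and at least $48$ are unrepresented. Any $48$ of them approve a common light candidate. Since there are now exactly $48k$ voters, this violates justified representation.
\end{proof}

Among rules that respect clear winners, any two of the three properties in Theorem~\ref{thm:jr} are compatible. PAV satisfies justified representation \citep{ABC17} and participation. Phragm\'en's sequential rule satisfies justified representation and is house monotone \citep{BFJL24}. The rank-discount rule is house monotone and satisfies participation.

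\section{Conclusion}
\label{sec:conclusion}

With closed lists, choosing a divisor method disposes of the Alabama paradox, the no-show paradox, and spoilers at once. With approval ballots, one of the three must be accepted by every anonymous rule that is neutral up to ties and robustly extends a balanced and concordant method. For a divisor method with positive divisors, the designer is free to decide which one. Thiele's optimizing rule, his sequential rule, and the rank-discount rule correspond to the three options.

The dominance-discount rule shows that the conflict cannot be detected from the induced apportionment method alone. This rule extends the D'Hondt method and avoids all three paradoxes, yet a handful of bullet votes can hand the whole house to the largest party. When a multiwinner rule is judged by the method that it induces, it should therefore be examined near closed lists as well as on them.

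Two questions remain open. We do not know whether Theorem~\ref{thm:main} holds without neutrality up to ties. We also do not know whether Theorem~\ref{thm:jr} holds without the condition on clear winners, that is, whether justified representation, house monotonicity, and participation are incompatible on their own.

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2017)]{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem[Aziz et~al.(2020)]{ABM20}
H.~Aziz, A.~Bogomolnaia, and H.~Moulin.
Fair mixing: The case of dichotomous preferences.
\emph{ACM Transactions on Economics and Computation}, 8(4), 2020.

\bibitem[Balinski and Young(1982)]{BY82}
M.~Balinski and H.~P. Young.
\emph{Fair Representation: Meeting the Ideal of One Man, One Vote}.
Yale University Press, 1982.

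\bibitem[Becker and Frank(2026)]{BF26}
P.~Becker and F.~Frank.
Efficient and proportional approval ranking.
arXiv:2612.35194, 2026.

\bibitem[Brill et~al.(2018)]{BLS18}
M.~Brill, J.-F. Laslier, and P.~Skowron.
Multiwinner approval rules as apportionment methods.
\emph{Journal of Theoretical Politics}, 30(3):358--382, 2018. arXiv:1611.08691.

\bibitem[Brill et~al.(2024)]{BFJL24}
M.~Brill, R.~Freeman, S.~Janson, and M.~Lackner.
Phragm\'en's voting methods and justified representation.
\emph{Mathematical Programming}, 203:47--76, 2024.

\bibitem[Bullinger et~al.(2024)]{BDLM24}
M.~Bullinger, C.~Dong, P.~Lederer, and C.~Mehler.
Participation incentives in approval-based committee elections.
In \emph{Proceedings of AAAI}, 2024. arXiv:2312.08798.

\bibitem[Dong and Lederer(2023)]{DL23}
C.~Dong and P.~Lederer.
Characterizations of sequential valuation rules.
In \emph{Proceedings of AAMAS}, 2023. arXiv:2302.11890.

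\bibitem[Duddy(2015)]{Dud15}
C.~Duddy.
Fair sharing under dichotomous preferences.
\emph{Mathematical Social Sciences}, 73:1--5, 2015.

\bibitem[Lackner and Skowron(2021)]{LS21}
M.~Lackner and P.~Skowron.
Consistent approval-based multi-winner rules.
\emph{Journal of Economic Theory}, 192:105173, 2021.

\bibitem[Lackner and Skowron(2023)]{LS23}
M.~Lackner and P.~Skowron.
\emph{Multi-Winner Voting with Approval Preferences}.
Springer, 2023.

\bibitem[Moulin(1988)]{Mou88}
H.~Moulin.
Condorcet's principle implies the no show paradox.
\emph{Journal of Economic Theory}, 45(1):53--64, 1988.

\bibitem[Pukelsheim(2014)]{Puk14}
F.~Pukelsheim.
\emph{Proportional Representation: Apportionment Methods and Their Applications}.
Springer, 2014.

\bibitem[S\'anchez-Fern\'andez and Fisteus(2019)]{SF19}
L.~S\'anchez-Fern\'andez and J.~A. Fisteus.
Monotonicity axioms in approval-based multi-winner voting rules.
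In \emph{Proceedings of AAMAS}, 2019. arXiv:1710.04246.

\bibitem[Thiele(1895)]{Thi95}
T.~N. Thiele.
Om flerfoldsvalg.
\emph{Oversigt over det Kongelige Danske Videnskabernes Selskabs Forhandlinger}, pages 415--441, 1895.

\bibitem[Young(1975)]{You75}
H.~P. Young.
Social choice scoring functions.
\emph{SIAM Journal on Applied Mathematics}, 28(4):824--838, 1975.

\end{thebibliography}

\end{document}
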